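# A shorter correctness proof for the exact algorithms of the Large Set Covering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Large Set Covering Problem, a non-empty and possibly infinite set is covered by finitely many subsets that can only be accessed through oracles. Galinier and Hertz proved that, when all subroutines are exact, their algorithms REMOVAL and INSERTION return minimal covers and their algorithm HITTING-SET returns a minimum cover. We give a shorter, self-contained proof of this theorem. The simplification concerns INSERTION, whose analysis makes up most of the original proof. We show that every run of INSERTION is a run of REMOVAL in a suitable order, so that termination, covering and minimality need not be proved for it separately. For the other two algorithms we use the known arguments, which take a few lines each.

*Keywords:* Set covering; Irreducible infeasible sets; Deletion filter; Hitting sets

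## 1. Introduction

Let $E$ be a non-empty set, possibly infinite, let $V=\{1,\dots,m\}$, and let $E_i$ $(i\in V)$ be subsets of $E$ whose union is $E$. A set $X\subseteq V$ *covers* an element $e$ if $e\in E_i$ for some $i\in X$, and it is a *cover* if it covers every element of $E$. A cover is *minimal* if none of its proper subsets is a cover, and *minimum* if no cover has fewer indices. The *Large Set Covering Problem* of Galinier and Hertz [5] asks for such covers when the data can only be reached through two oracles:

- IS-ELEMENT$(e,i)$ decides whether $e\in E_i$.
- MIN_WEIGHT$(\omega)$ takes weights $\omega(i)$ on $V$ and returns some $e\in E$ that minimizes $\sum_{i:\,e\in E_i}\omega(i)$.

The main result of [5], stated there as Properties 1–3, is the correctness of three algorithms, which we recall in Section 3.

**Theorem** (Galinier and Hertz). *Suppose that the oracles and the hitting set subroutine are exact. Whatever choices are made during their execution, the three algorithms terminate, REMOVAL and INSERTION with a minimal cover and HITTING-SET with a minimum cover.*

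The longest part of the proof in [5] concerns INSERTION and has three stages: an invariant established by contradiction, a termination argument, and a minimality argument that compares different iterations. We replace all three by one observation: an iteration of INSERTION does exactly what several consecutive passes of REMOVAL would do. We claim no new argument for REMOVAL or HITTING-SET.

Section 2 recalls the link with constraint satisfaction and fixes an example. Section 3 proves the theorem, without using any earlier result, and compares each part with previous work. Section 4 applies the same proof to the heuristic algorithms, and Section 5 concludes.

## 2. Covers and irreducible infeasible sets

Consider an inconsistent system of $m$ constraints. Let $E$ be the set of all assignments, and let $E_i$ consist of those that violate the $i$th constraint. The covers are then the infeasible sets of constraints, and the minimal covers are the *irreducible infeasible sets*. This application motivates [5], and it is developed for graph colouring in [4].

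Our example is the 2-colouring problem for the complete graph on the vertices $a,b,c,d$. The indices are the six edges, the elements are the colourings with two colours, and an edge covers the colourings that give its two ends the same colour. A set of edges is a cover exactly when it contains a triangle.

## 3. Exact algorithms

For $e\in E$ and $X\subseteq V$, put $F_X(e)=\{i\in X: e\in E_i\}$. This set is computed with IS-ELEMENT. A set $X$ is a cover if and only if it meets $F_V(e)$ for every $e\in E$. In particular, a subset of a non-cover is a non-cover.

For disjoint $I,J\subseteq V$, procedure MIN$(I,J)$ calls MIN_WEIGHT with some weight $M>|J|$ on $I$, weight 1 on $J$, and weight 0 elsewhere. An element covered by $I$ costs at least $M$, whereas any other element $x$ costs $|F_J(x)|<M$. The output $e$ therefore satisfies:

> $(*)$ $I$ is a cover if and only if $F_I(e)\neq\emptyset$. If $I$ is not a cover, then $|F_J(x)|\ge |F_J(e)|$ for every element $x$ not covered by $I$.

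In particular, one call to MIN$(X,\emptyset)$ decides whether $X$ is a cover. This test is denoted by COVER$(X)$.

### 3.1. The REMOVAL algorithm

We write the algorithm with two sets: $I$ holds the indices already kept, and $J$ those not yet examined.

**Algorithm REMOVAL**

1. Set $I:=\emptyset$ and $J:=V$.
2. While $J\ne\emptyset$, perform the following *pass*. Take any index $j$ out of $J$. If COVER$(I\cup J)$ is true, *drop* $j$. Otherwise *keep* it by adding it to $I$.
3. Return $I$.

The version in [5] always takes the least index of $J$, and its working set is our $I\cup J$. Here each index may be chosen in the light of the earlier passes.

**Property 1.** *In whatever order the indices are taken, REMOVAL returns a minimal cover after $m$ passes.*

**Proof.** From one pass to the next, $I\cup J$ can only shrink, and it does so only if what remains is a cover. It is thus a cover throughout, and its final value is the output $K$. For each $j\in K$, the set $K-\{j\}$ is contained in the non-cover that caused $j$ to be kept, so $K$ is minimal. □

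The algorithm is the deletion filter of Chinneck and Dravnieks [3], and this is its standard proof.

### 3.2. The INSERTION algorithm

**Algorithm INSERTION**

1. Set $I:=\emptyset$ and $J:=V$.
2. Set $e:=\mathrm{MIN}(I,J)$. If $F_I(e)\ne\emptyset$, return $I$.
3. Set $B:=F_J(e)$ and choose any $h\in B$. Replace $(I,J)$ by $(I\cup\{h\},\,J-B)$ and go to Step 2.

**Property 2.** *Every run of INSERTION can be reproduced by REMOVAL, each execution of Step 3 corresponding to one or more consecutive passes. Hence INSERTION terminates with a minimal cover.*

**Proof.** The two algorithms start from the same pair. Suppose that both have reached $(I,J)$.

If $I$ is a cover, INSERTION returns $I$. So does REMOVAL, which drops every index of $J$.

Otherwise $B\neq\emptyset$, because REMOVAL's set $I\cup J$ covers $e$ and $I$ does not. Let REMOVAL take the indices of $B$ next, with $h$ last. By $(*)$, each element not covered by $I$ is covered by at least $|B|$ indices of $J$, so the first $|B|-1$ indices are dropped. Then $h$ is kept, since $e$ would be left uncovered without it. REMOVAL has now reached $(I\cup\{h\},J-B)$, and so has INSERTION. □

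In the example of Section 2, one run of INSERTION and the matching passes of REMOVAL are as follows. Both algorithms return the triangle $\{ab,ac,bc\}$.

| Colour classes of $e$ | $B$ | $h$ | Passes of REMOVAL |
|---|---|---|---|
| $\{a,b\},\{c,d\}$ | $\{ab,cd\}$ | $ab$ | drop $cd$, keep $ab$ |
| $\{a,c\},\{b,d\}$ | $\{ac,bd\}$ | $ac$ | drop $bd$, keep $ac$ |
| $\{a\},\{b,c,d\}$ | $\{bc\}$ | $bc$ | keep $bc$ |
| ($I$ is a cover) | – | – | drop $ad$ |

The count showing that $|B|-1$ indices can be discarded comes from [5], where it is the inductive step of the first of the three stages. The closest later proof that we know is due to Hörmann and Schirneck [6]. They study the enumeration algorithm of Murakami and Uno [8], whose first branch under the "min-heuristic" is INSERTION on an explicit hypergraph. They prove that this branch ends in a minimal hitting set (Corollary 3.4) from two lemmas about the whole search tree. One is an invariant proved by induction and contradiction (Lemma 3.1), and the other tracks a private edge for each chosen vertex (Lemma 3.3).

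In the proof above, the invariant is the test of REMOVAL itself, termination comes from its $m$ passes, and no witness has to be followed through later iterations. We are not aware of an earlier use of this simulation, although it is elementary enough to be folklore.

Bacchus and Katsirelos [1] use the same update rule with inclusion-minimal correction sets. In our notation, their set $B$ is only required to be inclusion-minimal among the sets $F_J(x)$ with $x$ not covered by $I$. The simulation applies to this rule too: if dropping a proper subset of $B$ uncovered an element $x$, we would have $F_I(x)=\emptyset$ and $F_J(x)\subsetneq B$.

### 3.3. The HITTING-SET algorithm

For a family $\mathcal S$ of non-empty subsets of $V$, procedure BEST_HS$(\mathcal S)$ returns a smallest subset of $V$ that meets every member of $\mathcal S$.

**Algorithm HITTING-SET**

1. Set $\mathcal S:=\emptyset$ and $I:=\emptyset$.
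2. Set $e:=\mathrm{MIN}(I,V-I)$. If $F_I(e)\neq\emptyset$, return $I$.
3. Add $F_V(e)$ to $\mathcal S$, set $I:=\text{BEST\_HS}(\mathcal S)$, and go to Step 2.

**Property 3.** *HITTING-SET terminates with a minimum cover.*

**Proof.** Let $\mathcal L$ be the finite list of all subsets of $V$ that meet every member of $\mathcal S$, so that $I$ is a smallest member of $\mathcal L$. No cover ever leaves $\mathcal L$, whereas each execution of Step 3 removes from it the set $I$ just tested. The algorithm therefore stops, and by $(*)$ it stops at a cover, which is no larger than any other. □

This is the argument of [5] with the iteration indices removed. The same relaxation principle underlies the implicit hitting set method of Chandrasekaran et al. [2] and the computation of smallest unsatisfiable subformulas in [7].

Properties 1–3 together prove the theorem.

## 4. Heuristic algorithms

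Suppose now that MIN_WEIGHT may return any element of $E$. An answer "false" from COVER is still correct, since it comes with an uncovered element, but an answer "true" may be wrong. Following [5], we make two further changes:

- INSERTION stops with an error message if $B=\emptyset$ at Step 3.
- BEST_HS is only required to return an inclusion-minimal hitting set.

The resulting algorithms are called HREMOVAL, HINSERTION and HHITTING-SET. Their guarantees, Properties 4–6 of [5], need no new argument.

**Property 4.** *The three heuristic algorithms terminate. If one of them returns a cover, then that cover is minimal.*

**Proof.** Consider a run of REMOVAL in which indices may be dropped freely, but an index is kept only when the tested set is a non-cover. It has $m$ passes, and the last sentence of the proof of Property 1 shows that no proper subset of its output is a cover.

Every run of HREMOVAL is of this kind. HINSERTION also follows such a run, until it returns a set or reports an error. At Step 3 it drops $B-\{h\}$ and then keeps $h$, which is allowed because $I\cup(J-B)$ does not cover $e$. On returning, it drops what remains of $J$.

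For HHITTING-SET, the list $\mathcal L$ still loses a member at each execution of Step 3 and still contains every cover. The output is inclusion-minimal in $\mathcal L$, so none of its proper subsets is a cover. □

## 5. Conclusion

We have reproved the correctness of the three exact algorithms of Galinier and Hertz under the original hypotheses. The arguments for REMOVAL and HITTING-SET are the known ones, and the saving comes from reducing INSERTION to REMOVAL. The reduction also explains why INSERTION needs fewer oracle calls. Each call to MIN settles in advance all the tests in one block of passes of REMOVAL, and every block before the final call keeps exactly one index. A minimal cover of size $k$ is therefore found with $k+1$ calls.

## References

[1] F. Bacchus, G. Katsirelos, Using minimal correction sets to more efficiently compute minimal unsatisfiable sets, in: Computer Aided Verification (CAV 2015), Lecture Notes in Computer Science, Springer, 2015.

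[2] K. Chandrasekaran, R. Karp, E. Moreno-Centeno, S. Vempala, Algorithms for implicit hitting set problems, in: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA 2011); arXiv:1102.1472.

[3] J.W. Chinneck, E.W. Dravnieks, Locating minimal infeasible constraint sets in linear programs, ORSA J. Comput. 3 (1991) 157–168.

[4] C. Desrosiers, P. Galinier, A. Hertz, Efficient algorithms for finding critical subgraphs, Discrete Appl. Math. 156 (2008) 244–266.

[5] P. Galinier, A. Hertz, Solution techniques for the Large Set Covering Problem, Discrete Appl. Math. 155 (2007) 312–326.

[6] B. Hörmann, M. Schirneck, Minimal-to-Maximal Conversion Search is not output-polynomial, arXiv:2608.02159, 2026.

[7] A. Ignatiev, A. Previti, M. Liffiton, J. Marques-Silva, Smallest MUS extraction with minimal hitting set dualization, in: Principles and Practice of Constraint Programming (CP 2015), Lecture Notes in Computer Science, Springer, 2015.

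[8] K. Murakami, T. Uno, Efficient algorithms for dualizing large-scale hypergraphs, Discrete Appl. Math. 170 (2014) 83–94.
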